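# Learning quantum query algorithms beyond the Bohnenblust-Hille exponent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The completely bounded Bohnenblust-Hille (BH) inequality of Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos asserts that every $d$-linear form $T$ satisfies

$$\|\widehat T\|_{\frac{2d}{d+1}}\le \|T\|_{\mathrm{cb}}, \tag{1.1}$$

and that neither the constant nor the exponent can be improved [ADEP25], [Esc, Chapter 6]. One of its motivations is to learn quantum query algorithms. Combined with the method of Eskenazis and Ivanisvili [EI22], it shows that the amplitudes of an algorithm that queries $d$ disjoint blocks of $n$ bits can be learned to $L_2$-error $\varepsilon$ from $O(\varepsilon^{-2(d+1)}d^2\log n)$ random samples.

Inequality (1.1) has since been extended to non-homogeneous block-multilinear polynomials [ESP26], and the BH constant of the hypercube is now known to be polynomial in the degree [Iva26]. For the acceptance probability of an arbitrary $d$-query algorithm, the latter result gives $(d/\varepsilon)^{O(d)}\log n$ samples, or time $(d/\varepsilon)^{O(d)}\mathrm{poly}(n)$ with membership queries. These are the best bounds that we know of.

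All of them contain a factor $\varepsilon^{-\Theta(d)}$, which no better BH inequality can remove. It is necessary for bounded polynomials. It is also necessary for quantum algorithms if the learner has to list Fourier coefficients (Remark 3.3). In contrast, classical decision trees of depth $d$ can be learned in time $\mathrm{poly}(2^d,n,1/\varepsilon)$ by the theorem of Kushilevitz and Mansour [KM93].

In this paper we show that quantum query algorithms can be learned as efficiently as decision trees, up to a polynomial. We also show that they have short classical descriptions, and we determine how short these can be.

### Learning in polynomial time

Let $[n]_0=\{0,\dots,n\}$. For $x\in\{-1,1\}^n$, put $x(0)=1$ and $O_x|i\rangle=x(i)|i\rangle$ for $i\in[n]_0$. With a workspace of any finite dimension, consider

$$|\psi(x_1,\dots,x_d)\rangle=U_d(O_{x_d}\otimes \mathrm{Id})\cdots U_1(O_{x_1}\otimes \mathrm{Id})|\psi_0\rangle .$$

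We study two classes.

- $\mathcal Q_{d,n}$ consists of the acceptance probabilities $p(x)=\|\Pi|\psi(x,\dots,x)\rangle\|^2$ of all $d$-query algorithms. Here the $U_t$ are unitaries, $|\psi_0\rangle$ is a unit vector and $\Pi$ is a projection.
- $\mathcal A_{d,n}$ consists of the amplitudes $T=\Re\langle v|\psi(x_1,\dots,x_d)\rangle$ on $d$ independent blocks. Here we allow any contractions $U_t$ and any vectors $v,\psi_0$ of norm at most one. This class contains every real $d$-linear form with $\|T\|_{\mathrm{cb}}\le1$ [ABP19].

All $L_2$-norms refer to the uniform measure. A *label* for $f$ at $x$ is a fresh random variable in $[-1,1]$ with mean $f(x)$. It may be the exact value, or just the output bit of one run of the algorithm. A *membership query* returns a label at a point chosen by the learner.

**Theorem 1.1.** *There is a classical algorithm that, given membership queries to any $f:\{-1,1\}^n\to[-1,1]$, runs in time $2^{O(d)}\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ and outputs a circuit $h$ such that, with probability at least $1-\delta$,*

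$$\|f-h\|_2^2\le\inf_{p\in\mathcal Q_{d,n}}\|f-p\|_2^2+\varepsilon^2 .$$

*For $f:(\{-1,1\}^n)^d\to[-1,1]$ and $\mathcal A_{d,n}$ in place of $\mathcal Q_{d,n}$, the same holds in time $\mathrm{poly}(n,d,1/\varepsilon,\log(1/\delta))$, with $h\in\mathcal A_{d,n}$.*

Thus a classical computer can learn any quantum algorithm with $O(\log n)$ queries to inverse polynomial accuracy in polynomial time, regardless of how many gates or qubits that algorithm uses. Exponential dependence on $d$ is needed for $\mathcal Q_{d,n}$, which contains all Boolean functions of $d$ given bits.

### Compression

Say that a form has *width* at most $r$ if it can be written as $M_{d+1}O_d(x_d)M_d\cdots O_1(x_1)M_1$, where the $M_t$ are real matrices with at most $r$ rows and columns, and $O_t(x_t)$ is diagonal with entries among $x_t(0),\dots,x_t(n)$. The following result takes the place of Fourier sparsity.

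**Theorem 1.2.** *Let $0<\varepsilon<1$.*

*(a) Every $T\in\mathcal A_{d,n}$ is within $L_2$-distance $\varepsilon$ of a form of width at most $\varepsilon^{-2}$.*

*(b) Every $p\in\mathcal Q_{d,n}$ is within $L_2$-distance $\varepsilon$ of a function computed by an arithmetic circuit of size $2^{O(d)}\varepsilon^{-6}$.*

The bound in (a) depends on neither $n$ nor $d$, and it is optimal up to a factor 4. The approximating form reads at most $\varepsilon^{-2}$ bits of each block. By Markov's inequality, $d/(\varepsilon^2\delta)$ non-adaptive classical queries therefore approximate an amplitude within $\varepsilon$ on a $1-\delta$ fraction of the inputs. The previous bound was $O(d^2/(\varepsilon^2\delta))$ [ESP26, Corollary 1.5].

Part (b) concerns the size of a classical simulation rather than its number of queries. The recent proof of the Aaronson-Ambainis conjecture [Tur26], which we do not use, gives a decision tree of depth $\mathrm{poly}(d/\varepsilon)$. The size of that tree may be exponential in $1/\varepsilon$.

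### Metric entropy and random samples

Let $\mathrm{Ent}(\mathcal C,\varepsilon)$ be the logarithm of the least number of $L_2$-balls of radius $\varepsilon$ that cover $\mathcal C$. For bounded polynomials this quantity was studied in [EIS23]. For quantum algorithms, we show that the exponent of $1/\varepsilon$ does not depend on $d$.

**Theorem 1.3.** *There are constants $c,C,\varepsilon_0>0$ such that, for $d\ge2$, $\varepsilon\le\varepsilon_0$ and $n\ge\max\{2d,\varepsilon^{-2}\}$,*

$$\mathrm{Ent}(\mathcal A_{d,n},\varepsilon)=\Theta\Big(\frac{d\log d}{\varepsilon^4}+\frac{d\log n}{\varepsilon^2}\Big),\qquad c\,2^d\le\frac{\mathrm{Ent}(\mathcal Q_{d,n},\varepsilon)}{\varepsilon^{-4}+\varepsilon^{-2}\log n}\le C^d .$$

*The upper bounds hold for all $d,n\ge2$ and $0<\varepsilon<1$.*

**Corollary 1.4.** *The classes $\mathcal A_{d,n}$ and $\mathcal Q_{d,n}$ can be learned with $L_2$-error $\varepsilon$ and confidence $1-\delta$ from, respectively,*

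$$O\Big(\frac{d\log d}{\varepsilon^6}+\frac{d\log n}{\varepsilon^4}+\frac{\log(1/\delta)}{\varepsilon^2}\Big)\quad\text{and}\quad 2^{O(d)}\Big(\frac1{\varepsilon^6}+\frac{\log n}{\varepsilon^4}\Big)+O\Big(\frac{\log(1/\delta)}{\varepsilon^2}\Big)$$

*labelled uniform samples. For one-bit labels, $\delta=1/3$ and parameters as in Theorem 1.3, the first bound is optimal up to a constant and the second up to the base of the exponential.*

For amplitudes this replaces the exponential dependence on $d$ in [ADEP25] by a nearly linear one. Corollary 1.4 makes no claim about running time.

### Related techniques

Forms of small width are tensor trains, or matrix product states. The standard way to compress them is successive truncation [Vid03, Ose11], whose error bound grows with $d$. Our inertia argument avoids that growth, in the spirit of Hankel-norm approximation [AAK71, DvdV98]. Matrix product states can be learned agnostically from quantum copies [BBK+24, CC26], and tensor trains have been used to learn functions defined by quantum models [SSE26].

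A general query algorithm revisits variables and reads them in no fixed order, so those results do not cover $\mathcal Q_{d,n}$. We handle repetitions with a register reminiscent of Zhandry's compressed oracle [Zha19]. The learner also uses low-rank approximation by sampling [FKV04], a semidefinite program modelled on [BSS03], color-coding [AYZ95] and the Frank-Wolfe iteration [FW56]. For agnostic learning of classical decision trees, see [GKK08].

## 2 Compressing quantum query algorithms

A *program* of length $k$ consists of real contractions $M_t:\mathbb R^{r_{t-1}}\to\mathbb R^{r_t}$ for $t\in[k+1]$, with $r_0=r_{k+1}=1$, and of index maps $\ell_t:[r_t]\to[n]_0$ for $t\in[k]$. Its width is $\max_t r_t$. Let $P_{t,i}$ be the coordinate projection onto $\ell_t^{-1}(i)$, and let $O_t(z)=\sum_{i\in[n]_0}z(i)P_{t,i}$, always with $z(0)=1$. The program defines

$$\psi_0=1,\qquad \psi_t=O_t(x_t)M_t\psi_{t-1},\qquad T(x_1,\dots,x_k)=M_{k+1}\psi_k . \tag{2.1}$$

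Separating real and imaginary parts shows that $\mathcal A_{d,n}$ is the set of forms defined by programs of length $d$. Taking direct sums shows that it is convex.

### Completely bounded forms

Let $\mathcal R_r$ be the set of forms of width at most $r$. These are given by (2.1) with $k=d$ and arbitrary matrices of size at most $r$. Note that $\mathcal R_r+\mathcal R_s\subseteq\mathcal R_{r+s}$.

Let $\mathcal H_t$ be the span of the orthonormal functions $x_1(i_1)\cdots x_t(i_t)$, with $i_s\in[n]_0$. Then $T\in\mathcal R_r$ if and only if $T\in V_d$ for some chain of subspaces $V_t\subseteq\mathcal H_t$ with

$$V_0=\mathbb R,\qquad V_t=\bigoplus_{i\in[n]_0}x_t(i)V_{t,i},\qquad V_{t,i}\subseteq V_{t-1},\qquad\dim V_t\le r. \tag{2.2}$$

Indeed, given the matrices, let $V_{t,i}$ be the span of the coordinates of $P_{t,i}M_t\psi_{t-1}$. Conversely, choose orthonormal bases of the $V_{t,i}$. They yield an orthonormal basis of $V_t$, and the rows of $M_t$ express them in the basis of $V_{t-1}$. In this *normal form* we have

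$$\mathbb E\,\psi_t\psi_t^{\mathsf T}=\mathrm{Id},\qquad \|P_{t,i}M_t\|\le1,\qquad\|M_{d+1}\|=\|T\|_2 . \tag{2.3}$$

**Lemma 2.1.** *Let $q$ be a positive semidefinite quadratic form on a Euclidean space and let $\eta>0$. Let $V$ be a subspace such that $q(b)<\eta\|b\|^2$ for all non-zero $b\perp V$. Then some $V'\subseteq V$ with $\dim V'\le\mathrm{Tr}[q]/\eta$ has the same property.*

*Proof.* The form $Q=\eta\|\cdot\|^2-q$ is positive definite on $W=V^\perp$. Hence the whole space is the direct sum of $W$ and its $Q$-orthogonal complement. Diagonalize $Q$ on this complement and add the positive directions to $W$. This gives $W'\supseteq W$ on which $Q$ is positive definite. By Sylvester's law of inertia, the codimension of $W'$ is the number of eigenvalues of $q$ that are at least $\eta$. Take $V'=W'^\perp$. □

*Proof of Theorem 1.2(a).* Fix a program for $T$ and let $\eta=\varepsilon^2$. On $\mathcal H_t$, define $q_t(b)=\|\mathbb E[b\psi_t]\|^2$. Its trace is $\mathbb E\|\psi_t\|^2\le1$. We construct a chain (2.2), with $\dim V_t\le1/\eta$, such that

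$$q_t(b)<\eta\|b\|_2^2\quad\text{for all non-zero } b\in\mathcal H_t \text{ with } b\perp V_t. \tag{2.4}$$

For $t=0$ the condition is empty. Given $V_{t-1}$, define forms on $\mathcal H_{t-1}$ by $q_{t,i}(b)=\|P_{t,i}M_t\mathbb E[b\psi_{t-1}]\|^2$. As $M_t$ is a contraction, $\sum_iq_{t,i}\le q_{t-1}$. Lemma 2.1 therefore applies to each pair $(q_{t,i},V_{t-1})$. It yields $V_{t,i}\subseteq V_{t-1}$ with

$$\sum_i\dim V_{t,i}\le\sum_i\mathrm{Tr}[q_{t,i}]/\eta\le1/\eta .$$

If $b=\sum_ix_t(i)b_i$, then $\|b\|_2^2=\sum_i\|b_i\|_2^2$ and $q_t(b)=\sum_iq_{t,i}(b_i)$. Moreover, $b\perp V_t$ means that $b_i\perp V_{t,i}$ for all $i$. This proves (2.4), with the same $\eta$ as before.

Finally, let $b$ be the component of $T$ orthogonal to $V_d$. Then

$$\|b\|_2^2=\langle b,T\rangle=M_{d+1}\mathbb E[b\psi_d]\le\sqrt{q_d(b)}\le\varepsilon\|b\|_2 . \qquad\square$$

For optimality, consider $T=\frac1{2r}\sum_{i=1}^{2r}x_1(i)\cdots x_d(i)$. A form of width $r$ involves at most $r$ variables of the first block, so its squared distance to $T$ is at least $1/(4r)$.

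### General query algorithms

We now feed the same formal variables $z=(z(1),\dots,z(n))$ to every step. Let $\mathcal P_k$ be the set of polynomials $F(z)=T(z,\dots,z)$ defined by programs of length $k$.

For a scalar or vector polynomial $\psi$, let $\widehat\psi(S)$ be its coefficient at $z^S=\prod_{i\in S}z(i)$, and put

$$[\psi]=\sum_{S\subseteq[n]}\widehat\psi(S)z^S,\qquad G_\psi=\sum_{S\subseteq[n]}\widehat\psi(S)\widehat\psi(S)^{\mathsf T}.$$

Thus $[\,\cdot\,]$ deletes the monomials with a repeated variable. It imposes $z(i)^2=0$, whereas the hypercube imposes $z(i)^2=1$. Parseval's identity on the complex torus gives

$$\mathrm{Tr}[G_\psi]\le\int_{\mathbb T^n}\|\psi(z)\|^2dz . \tag{2.5}$$

The right side is at most one for every initial or final segment of a program. The next lemma converts one rule into the other at a cost of 2 per step.

**Lemma 2.2.** *Let $p\in\mathcal Q_{d,n}$ and $k=2d$. There are $F,F'\in\mathcal P_k$ such that $p(x)=2^k[F](x)=4^k[F'](x/2)$ for all $x\in\{-1,1\}^n$.*

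*Proof.* Expanding $\langle\psi|\Pi|\psi\rangle$ and separating real and imaginary parts gives $F_0\in\mathcal P_k$ that agrees with $p$ on the hypercube. The Fourier expansion of $p$ is obtained from $F_0$ by reducing all exponents modulo 2.

Let $\mathsf X_i,\mathsf Z_i$ be the real Pauli matrices acting on the $i$-th of $n$ qubits, and let $e=|0^n\rangle$. The matrices $J_i=\mathsf X_i+z(i)\mathsf Z_i$ commute and satisfy $J_i^2=(1+z(i)^2)\mathrm{Id}$. Therefore

$$e^{\mathsf T}\prod_iJ_i^{m_i}\,e=\prod_i(1+z(i)^2)^{\lfloor m_i/2\rfloor}z(i)^{m_i\bmod2},$$

and so $p=[e^{\mathsf T}F_0(J_1,\dots,J_n)e]$.

In the program for $F_0$, this substitution replaces $O_t(z)$ by $K_t+(O_t(z)\otimes\mathrm{Id})L_t$, where

$$K_t=P_{t,0}\otimes\mathrm{Id}+\sum_{i\ge1}P_{t,i}\otimes\mathsf X_i,\qquad L_t=\sum_{i\ge1}P_{t,i}\otimes\mathsf Z_i$$

are contractions. The new matrix equals

$$2\cdot\frac1{\sqrt2}\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\mathrm{Id}&0\\0&O_t(z)\otimes\mathrm{Id}\end{pmatrix}\frac1{\sqrt2}\begin{pmatrix}K_t\\L_t\end{pmatrix},$$

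which is twice a query step between two contractions. This gives $F$.

Finally, $O_t(2z)=2O_t(z)(\mathrm{Id}-P_{t,0}/2)$ in any program. Hence $F(2z)=2^kF'(z)$ for some $F'\in\mathcal P_k$. □

**Lemma 2.3.** *Let $\varphi,e$ be vector polynomials with $\deg\varphi+\deg e<k$ and $\mathrm{Tr}[G_\varphi]\le1$. If $P_{t,i}G_eP_{t,i}\preceq\eta\,\mathrm{Id}$ for every $i$, then*

$$\big\|[\varphi^{\mathsf T}O_te]\big\|_2^2\le(k+1)2^k\eta .$$

*If $e$ is random and $\mathbb EG_e$ satisfies the hypothesis, the bound holds in expectation.*

*Proof.* Let $e'=O_te$. Then $\widehat{e'}(S)=P_{t,0}\widehat e(S)+\sum_{i\in S}P_{t,i}\widehat e(S\setminus\{i\})$, and only sets with $|S|\le k$ contribute. By Cauchy-Schwarz,

$$G_{e'}\preceq(k+1)\sum_iP_{t,i}G_eP_{t,i}\preceq(k+1)\eta\,\mathrm{Id}.$$

The coefficient of $z^R$ in $\varphi^{\mathsf T}e'$ is $\sum_{S\subseteq R}\langle\widehat\varphi(S),\widehat{e'}(R\setminus S)\rangle$, and it vanishes if $|R|>k$. Using Cauchy-Schwarz again,

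$$\|[\varphi^{\mathsf T}e']\|_2^2\le2^k\sum_{S,S'}\langle\widehat\varphi(S),\widehat{e'}(S')\rangle^2=2^k\,\mathrm{Tr}[G_\varphi G_{e'}].$$

The resulting estimate is linear in $G_e$, so both claims follow. □

**Proposition 2.4.** *For every $F\in\mathcal P_k$ and $r\in\mathbb N$ there is $\widetilde F\in\mathcal P_k$, defined by a program of width at most $r$, with $\|[F]-[\widetilde F]\|_2\le k\sqrt{(k+1)2^k/r}$.*

*Proof.* We modify the program for $t=1,\dots,k$ in turn. Let $y=M_t\psi_{t-1}$ in the current program. Let $\Pi_t$ be the sum over $i$ of the spectral projections of $P_{t,i}G_yP_{t,i}$ onto the eigenvalues larger than $1/r$. By (2.5) it has rank at most $r$, and it commutes with every $P_{t,i}$.

Replace $M_t$ by the contraction $\Pi_tM_t$. The polynomial changes by $\varphi^{\mathsf T}O_t(\mathrm{Id}-\Pi_t)y$, where $\varphi^{\mathsf T}$ is the remaining segment of the program. Lemma 2.3 applies with $\eta=1/r$, and we add the $k$ errors. Restricting each step to the range of $\Pi_t$, in an orthonormal basis adapted to the $P_{t,i}$, gives a program of width at most $r$. □

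It remains to evaluate $[F]$. We will use the following consequence of McDiarmid's inequality. If $W_1,\dots,W_m$ are i.i.d. vectors of norm at most $R$ in a Hilbert space, then with probability at least $1-\delta$,

$$\Big\|\frac1m\sum_jW_j-\mathbb EW_1\Big\|\le R\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt m}. \tag{2.6}$$

**Lemma 2.5** (Color-coding)**.** *From a program of width $r$ for $F\in\mathcal P_k$ one can construct a random arithmetic circuit of size $2^{O(k)}r^2\tau^{-2}\log(2/\delta)$, in time polynomial in this size and $n$. It computes a multilinear polynomial $\overline F$ with $\|\overline F-[F]\|_2\le\tau$, with probability at least $1-\delta$.*

*Proof.* A uniformly random map $c:[n]\to[k]$ is injective on a given set of size $j\le k$ with probability $\pi_j\ge k!/k^k\ge e^{-k}$. Let $F_c=\sum_S\pi_{|S|}^{-1}\widehat F(S)z^S$, summed over the sets on which $c$ is injective. Then $\mathbb EF_c=[F]$ and $\|F_c\|_2\le e^k$.

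To compute $F_c(z)$, run the program on $z(i)w_{c(i)}$ in the $2^k$-dimensional algebra $\mathbb R[w_1,\dots,w_k]/(w_1^2,\dots,w_k^2)$. Then apply the linear functional $w^J\mapsto\pi_{|J|}^{-1}$. This takes $O(k2^kr^2)$ operations. Average independent copies and use (2.6). □

*Proof of Theorem 1.2(b).* Write $p=2^k[F]$ by Lemma 2.2. Apply Proposition 2.4 and then Lemma 2.5, each with error $2^{-k-1}\varepsilon$. For this, $r=2^{O(d)}\varepsilon^{-2}$ suffices. □

## 3 Metric entropy of quantum query algorithms

### Upper bounds

To *round* a matrix $M$ with mesh $\mu$, move each entry independently to one of its neighbours in $\mu\mathbb Z$, preserving its mean. The error matrix $E$ has independent centered entries of modulus at most $\mu$. Hence

$$\mathbb E[EGE^{\mathsf T}]\preceq\mu^2\,\mathrm{Tr}[G]\,\mathrm{Id}\quad\text{for all }G\succeq0. \tag{3.1}$$

By a volume comparison, if $R\ge\mu\sqrt N$, then $\mu\mathbb Z^N$ has at most $(CR/(\mu\sqrt N))^N$ points of norm at most $R$.

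**Lemma 3.1.** *For $0<\theta\le1$, the entropy of $\{T\in\mathcal R_r:\|T\|_2\le1\}$ at scale $\theta$ is $O(dr^2\log(2d/\theta)+dr\log n)$.*

*Proof.* Put $T$ in the normal form (2.3) and round all its matrices with $\mu^2=\theta^2/(2(d+1)r)$. Tildes denote the rounded objects. The error $e_t=\widetilde\psi_t-\psi_t$ satisfies

$$e_t=O_t(x_t)\big(M_te_{t-1}+E_t\widetilde\psi_{t-1}\big).$$

Let $\Sigma_t=\mathbb Ee_te_t^{\mathsf T}$, averaging over the input and the rounding. Rounding is unbiased, so $\mathbb E\widetilde\psi_t\widetilde\psi_t^{\mathsf T}=\mathrm{Id}+\Sigma_t$, and

$$\Sigma_t=\sum_iP_{t,i}\Big(M_t\Sigma_{t-1}M_t^{\mathsf T}+\mathbb E\big[E_t(\mathrm{Id}+\Sigma_{t-1})E_t^{\mathsf T}\big]\Big)P_{t,i}.$$

By (2.3) and (3.1), $1+\|\Sigma_t\|\le(1+r\mu^2)(1+\|\Sigma_{t-1}\|)$. The same holds for $t=d+1$, with $O_{d+1}=1$. Hence

$$\mathbb E\|\widetilde T-T\|_2^2\le(1+r\mu^2)^{d+1}-1\le\theta^2,$$

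so some rounding is within $\theta$ of $T$.

After padding with zeros there are $dr+1$ rounded rows. Each has norm at most 2, and thus at most $(C\sqrt d/\theta)^r$ possible values. There are at most $(n+1)^{dr}$ choices of index maps. □

*Proof of the upper bounds in Theorem 1.3.* Let $T\in\mathcal A_{d,n}$, and let $L$ be the least integer with $2^{-L}\le\varepsilon/2$. By Theorem 1.2(a) there are $T_s\in\mathcal R_{4^s}$ with $\|T-T_s\|_2\le2^{-s}$, where $T_0=0$. The difference $T_s-T_{s-1}$ lies in $\mathcal R_{2\cdot4^s}$ and has norm at most $3\cdot2^{-s}$.

For $s\in[L]$, rescale this difference and apply Lemma 3.1 with $\theta=4^{s-L}/6$. The total error is at most $2^{-L}+\sum_{s\le L}2^{s-2L-1}\le\varepsilon$. The logarithm of the number of possible sums is at most

$$C\sum_{s\le L}\big(d\,16^s(\log d+L-s)+d\,4^s\log n\big)=O\big(\varepsilon^{-4}d\log d+\varepsilon^{-2}d\log n\big).$$

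Now let $p=2^k[F]\in\mathcal Q_{d,n}$. Reduce $F$ to width $r$ by Proposition 2.4 and round with $\mu=r^{-1/2}$. Each rounded matrix has Frobenius norm at most $2\sqrt r$, so it has at most $C^{r^2}$ possible values.

Since $\mathbb E\|\widetilde M_ty\|^2\le2\|y\|^2$ for every complex vector $y$, (2.5) gives $\mathbb E\,\mathrm{Tr}[G_{\widetilde\psi_t}]\le2^k$ for $t\le k$. The rounding error is

$$\sum_{t=1}^k\varphi_t^{\mathsf T}O_tE_t\widetilde\psi_{t-1}+E_{k+1}\widetilde\psi_k,$$

where the $\varphi_t^{\mathsf T}$ are final segments of the unrounded program. By (3.1) and Lemma 2.3, the multilinear part of each term has expected squared norm at most $(k+1)4^k/r$.

Thus $p$ is within $2^{O(d)}/\sqrt r$ of one of $C^{(k+1)r^2}(n+1)^{kr}$ fixed functions. Choose $r=2^{O(d)}\varepsilon^{-2}$. □

### Optimality

We use the Gilbert-Varshamov bound in the following form. For $q\ge16$, there are at least $q^{L/2}2^{-L}\ge q^{L/4}$ words in $[q]^L$ that pairwise differ in at least $L/2$ positions. We call such a set a *code*.

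**Lemma 3.2.** *Let $d\ge2$, let $r\ge2$ be a power of two and let $n\ge16r$. Then $\mathcal A_{d,n}$ contains at least $\exp(c(dr^2\log d+dr\log n))$ $d$-linear forms of norm $r^{-1/2}$, at pairwise distance at least $cr^{-1/2}$. Here $c>0$ is absolute. In their programs, $M_2,\dots,M_d$ are orthogonal and $M_1=M_{d+1}^{\mathsf T}=r^{-1/2}\mathbf 1$.*

*Proof.* Fix disjoint sets $I_1,\dots,I_r\subseteq[n]$ of size $\lfloor n/r\rfloor$. Consider programs of the stated kind with $\ell_t(a)\in I_a$. For two of them, let $D_t$ be the diagonal $0/1$ matrix that marks where $\ell_t=\ell_t'$. Writing $\circ$ for the entrywise product, Parseval's identity gives

$$\langle T,T'\rangle=r^{-2}\,\mathbf 1^{\mathsf T}D_d(M_d\circ M_d')D_{d-1}\cdots(M_2\circ M_2')D_1\mathbf 1. \tag{3.2}$$

In particular $\|T\|_2^2=1/r$, because $M_t\circ M_t$ is doubly stochastic. Let $H$ be a normalized Hadamard matrix, so that $H\circ H=\mathbf 1\mathbf 1^{\mathsf T}/r$. We build two families.

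For the first, take $M_2=\dots=M_d=H$ and choose the $dr$ indices according to a code. For distinct members, (3.2) gives $r\langle T,T'\rangle=\prod_t(\mathrm{Tr}[D_t]/r)\le1/2$. This family has at least $\lfloor n/r\rfloor^{dr/4}$ members.

For the second, fix the indices and let $s=r/2$. For a small absolute $c_0>0$, an $s\times s$ matrix with independent uniform entries in $[-c_0/\sqrt s,c_0/\sqrt s]$ has norm at most $1/2$ with probability at least $1/2$ [Ver18, Theorem 4.4.5]. So $\{A:\|A\|\le1/2\}$ has volume at least $(c_0/\sqrt s)^{s^2}$.

A Frobenius ball of radius $\theta\sqrt s$ has volume at most $(5\theta/\sqrt s)^{s^2}$. With $\theta=c_0/(80\sqrt d)$, we obtain $q\ge(16\sqrt d)^{s^2}$ matrices of norm at most $1/2$ at pairwise Frobenius distance at least $\theta\sqrt s$. Their orthogonal dilations

$$W(A)=\begin{pmatrix}A&(\mathrm{Id}-AA^{\mathsf T})^{1/2}\\(\mathrm{Id}-A^{\mathsf T}A)^{1/2}&-A^{\mathsf T}\end{pmatrix}$$

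satisfy $0\le\langle W(A),W(A')\rangle_F/r\le1-\theta^2/2$ for $A\ne A'$. For the lower bound, note that each off-diagonal block contributes at least $3s/4$ and each diagonal block at least $-s/4$.

Put $M_t=H$ for odd $t$ with $3\le t\le d$. Choose the $L=\lfloor d/2\rfloor$ matrices with even $t\le d$ among the $W(A)$, according to a code. For distinct members, (3.2) factors as

$$r\langle T,T'\rangle=\prod_{t\le d\text{ even}}\frac{\langle M_t,M_t'\rangle_F}r\le(1-\theta^2/2)^{L/2}.$$

This is bounded away from one by an absolute constant. The second family has at least $q^{L/4}$ members.

The larger of the two families is as required, since $r\log n\le r\log(n/r)+r^2$. □

*Proof of the lower bounds in Theorem 1.3.* Let $r$ be a power of two between $c_1\varepsilon^{-2}$ and $2c_1\varepsilon^{-2}$, where $c_1$ is a small constant. The family of Lemma 3.2 then has pairwise distances larger than $4\varepsilon$. This settles $\mathcal A_{d,n}$.

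For $\mathcal Q_{d,n}$, apply Lemma 3.2 with two blocks of $\lfloor n/4\rfloor$ variables, obtaining $T_1,\dots,T_q$. We have $q\ge16$ if $\varepsilon_0$ is small. Each $(1+T_j)/2$ is the acceptance probability of a one-query algorithm. Namely, one query prepares

$$\big(|1\rangle O_1(x_1)M_1+|2\rangle O_2(x_2)M_1\big)/\sqrt2 ,$$

and we apply $M_2$ to the first branch and measure the first register in the Hadamard basis.

Now read $d-1$ further bits $a$ first, and let them select $j$. For $w$ in a code in $[q]^{2^{d-1}}$, this gives

$$p_w(a,x_1,x_2)=\tfrac12\big(1+T_{w(a)}(x_1,x_2)\big)\in\mathcal Q_{d,n}.$$

These functions are at pairwise distance at least $cr^{-1/2}/3>4\varepsilon$. The logarithm of their number is at least $2^{d-3}\log q=\Omega(2^d(r^2+r\log n))$. □

*Remark 3.3.* Boundedness alone does not give Theorem 1.3. By Hoeffding's inequality and a union bound, at least half of the $d$-linear forms with $\pm1$ coefficients on blocks of size $r$ are bounded by $2\sqrt{dr^{d+1}}$. Among them, $2^{\Omega(r^d)}$ pairwise differ in at least a quarter of their coefficients. So bounded $d$-linear forms have entropy $\Omega((25d\varepsilon^2)^{-d})$ at scale $\varepsilon=1/(5\sqrt{dr})$.

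Nor can a list of Fourier coefficients achieve Theorem 1.1. A form in the first family of Lemma 3.2 has $r^d$ coefficients of equal modulus, and half of them are needed to reach error $(2r)^{-1/2}$.

## 4 Learning quantum query algorithms

### Learning from random samples

*Proof of Corollary 1.4.* Take an $\varepsilon/4$-cover of the class $\mathcal C$ and truncate its members to $[-1,1]$. Output the member of least empirical squared error.

Let $f$ be the target. For a sample $(x,y)$ and $h$ in the cover, let $\xi_h=(h(x)-y)^2-(f(x)-y)^2$. Then $|\xi_h|\le4$, $\mathbb E\xi_h=\|h-f\|_2^2$ and $\mathbb E\xi_h^2\le16\,\mathbb E\xi_h$. Take $O((\mathrm{Ent}(\mathcal C,\varepsilon/4)+\log(2/\delta))/\varepsilon^2)$ samples. By Bernstein's inequality, with probability at least $1-\delta$ the empirical mean of every $\xi_h$ is within $\frac12\mathbb E\xi_h+\varepsilon^2/8$ of $\mathbb E\xi_h$. The output then has error at most $\varepsilon$.

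For the lower bounds, take the families in the proof of Theorem 1.3 and replace each $T$ by $T/2$. They remain in their classes and have pairwise distances larger than $2\varepsilon$. A sample with a one-bit label has relative entropy $O(1/r)=O(\varepsilon^2)$ with respect to a sample labelled by a fair coin. Fano's inequality concludes the proof. □

### Finding a correlated program

The main step towards Theorem 1.1 is to maximize the correlation with a given function over all programs, of any width. We identify functions on the hypercube with their multilinear extensions. Running times count operations on real numbers, including standard matrix decompositions.

**Proposition 4.1.** *Let $g$ take values in $[-1,1]$. Define the value of a program of length $k$ in one of two ways:*

*(a) $\mathrm{val}=\langle g,T\rangle$, for $g$ defined on $(\{-1,1\}^n)^k$;*

*(b) $\mathrm{val}=\mathbb E_x\,g(x)[F](x/2)$, for $g$ defined on $\{-1,1\}^n$.*

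*With membership queries to $g$ and time $\mathrm{poly}(n,k,1/\tau,\log(1/\delta))$ one can find, with probability at least $1-\delta$, a program whose value is within $\tau$ of the supremum.*

*Proof.* We let the program act on $g$ by differentiation. We then replace the derivatives by small matrices that work for all programs at once, and optimize against those matrices.

**Step 1. Let the program act on $g$.** We define contractions $C_{t,i}$ on $L_2$ and functions $g_I$.

- In case (a), let $C_{t,i}u=\mathbb E_{x_t}[x_t(i)u]$ and $g_\emptyset=g$. For $I\in[n]_0^t$, let $g_I=C_{t,i_t}\cdots C_{1,i_1}g$.
- In case (b), let $C_{t,0}=\mathrm{Id}$, let $C_{t,i}=\partial_i$ for $i\ge1$, and let $g_\emptyset(x)=g(x/2)$. For $I\subseteq[n]$, let $g_I=\partial_Ig_\emptyset$.

Given a program, define $\xi_t\in\mathbb R^{r_t}\otimes L_2$ by

$$\xi_0=g_\emptyset,\qquad\xi_t=\sum_i(P_{t,i}M_t\otimes C_{t,i})\,\xi_{t-1}. \tag{4.1}$$

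The $\partial_i$ commute and satisfy $\partial_i^2=0$. In both cases, writing $\widehat\psi_t(I)$ for the corresponding coefficient of $\psi_t$, we therefore have

$$\xi_t=\sum_I\widehat\psi_t(I)\otimes g_I,\qquad\sum_I\|\widehat\psi_t(I)\|^2\le1,\qquad\mathrm{val}=\langle M_{k+1}^{\mathsf T}\otimes1,\xi_k\rangle .$$

Next we define a random function $u$ with $|u|\le1$.

- In case (a), choose $t\in[k]_0$ uniformly and fix the first $t$ blocks of $g$ to uniformly random values.
- In case (b), choose $y$ uniformly and let $u(x)=g((x+y)/2)=\sum_Iy^Ig_I(x)$. To obtain a label for $u(x)$, query $g$ at a point whose coordinates are taken independently from $x$ or $y$ with equal probability. Using a fresh $y$ gives a label for $g_\emptyset(x)$.

Let $\Gamma=(k+1)\,\mathbb E\,uu^*$, an operator on $L_2$. Orthogonality of characters gives $\sum_Ig_Ig_I^*\preceq\Gamma$ in both cases. Consequently, for every operator $R$ on $L_2$, every program and every $t$,

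$$\|(\mathrm{Id}\otimes R)\xi_t\|^2\le\|R\Gamma R^*\|. \tag{4.2}$$

**Step 2. Compress the derivatives.** Let $\eta=c\tau^2/k^2$, where $c$ is a small constant. Draw $m=O(k^2\eta^{-2}\log(2/\delta))$ independent copies $u_j$ of $u$, and define $Y:\mathbb R^m\to L_2$ by $Ye_j=\sqrt{(k+1)/m}\,u_j$. By (2.6) for the Hilbert-Schmidt norm, $\|YY^*-\Gamma\|\le\eta$ with probability at least $1-\delta/2$. Assume that this holds, and put

$$Z=Y(Y^*Y+\eta)^{-1/2},\qquad R=\mathrm{Id}-ZZ^*=\eta(YY^*+\eta)^{-1}.$$

Both are contractions, and $\|R\Gamma R\|\le\|RYY^*R\|+\eta\le2\eta$. Let

$$A_{t,i}=Z^*C_{t,i}Z,\qquad\alpha=Z^*g_\emptyset,\qquad\beta=Z^*1 .$$

Define $\zeta_t\in\mathbb R^{r_t}\otimes\mathbb R^m$ by (4.1), with $A_{t,i}$ and $\alpha$ in place of $C_{t,i}$ and $g_\emptyset$. Let $\mathrm{val}'=\langle M_{k+1}^{\mathsf T}\otimes\beta,\zeta_k\rangle$.

Insert $\mathrm{Id}=ZZ^*+R$ before each step of (4.1). The steps are contractions, so (4.2) and induction give $\|(\mathrm{Id}\otimes Z^*)\xi_t-\zeta_t\|\le t\sqrt{2\eta}$. One more insertion shows that

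$$|\mathrm{val}-\mathrm{val}'|\le(k+1)\sqrt{2\eta}\quad\text{for every program}.$$

The data $A_{t,i},\alpha,\beta$ are determined by the numbers $\langle u_j,u_l\rangle$, $\langle u_j,C_{t,i}u_l\rangle$, $\langle u_j,g_\emptyset\rangle$ and $\langle u_j,1\rangle$. Each is the mean of a variable in $[-1,1]$ that can be sampled with at most two queries. In case (b), this uses $\partial_iu=\mathbb E_{x(i)}[x(i)u]$.

We estimate all these numbers to inverse polynomial accuracy, with total failure probability $\delta/2$, and project the estimate of $Y^*Y$ onto the positive semidefinite cone. On this cone, $K\mapsto(K+\eta)^{-1/2}$ is $\eta^{-3/2}$-Lipschitz in Frobenius norm. Thus we obtain every $A_{t,i}$, as well as $\alpha$ and $\beta$, within $\eta$ in norm.

We divide the estimates by $1+\eta$, so that they have norm at most one, and keep the same names for them. As $\|\sum_iP_{t,i}\otimes B_i\|\le\max_i\|B_i\|$, using the estimates changes $\mathrm{val}'$ by at most $2(k+2)\eta$. Altogether, $|\mathrm{val}-\mathrm{val}'|\le\tau/3$ for every program.

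**Step 3. Solve a semidefinite program.** Regard $\zeta_t$ as an $r_t\times m$ matrix $X_t$. Then

$$X_0=\alpha^{\mathsf T},\qquad X_t=\sum_iP_{t,i}M_tX_{t-1}A_{t,i}^{\mathsf T},\qquad\mathrm{val}'=M_{k+1}X_k\beta .$$

Let $\theta=\tau^2/(9(k+1)^2m)$. For $m\times m$ matrices $\sigma_{t,i}\succeq0$, write $\rho_0=\alpha\alpha^{\mathsf T}$ and $\rho_t=\sum_iA_{t,i}\sigma_{t,i}A_{t,i}^{\mathsf T}$. Consider the problem

$$\text{maximize }\ \beta^{\mathsf T}\rho_k\beta\quad\text{subject to}\quad\sum_i\sigma_{t,i}\preceq\rho_{t-1}+\theta\,\mathrm{Id}\quad(t\in[k]). \tag{4.3}$$

Every program gives the feasible point $\sigma_{t,i}=X_{t-1}^{\mathsf T}M_t^{\mathsf T}P_{t,i}M_tX_{t-1}$, for which $\rho_t=X_t^{\mathsf T}X_t$. So the optimum is at least $(\sup\mathrm{val}')^2$.

Feasible matrices have trace at most $1+km\theta$. The feasible set contains the ball of radius $\theta/(2n+2)$ around the point $\sigma_{t,i}=\theta\,\mathrm{Id}/(2n+2)$. Hence the ellipsoid method [GLS88] finds, in polynomial time, a feasible point whose value is within $\theta$ of the optimum.

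**Output.** Given this point, let $S_t$ be the column of blocks $(\sigma_{t,i}^{1/2})_{i\in[n]_0}$, and give the rows of block $i$ the index $i$. Let $X_0'=\alpha^{\mathsf T}$ and $X_t'=\sum_iP_{t,i}S_tA_{t,i}^{\mathsf T}$, so that $X_t'^{\mathsf T}X_t'=\rho_t$. For $t\in[k]$, set

$$M_t=S_t(\rho_{t-1}+\theta)^{-1/2}\cdot(\rho_{t-1}+\theta)^{-1/2}X_{t-1}'^{\mathsf T}.$$

Both factors are contractions, the first by (4.3). Let $X_t$ be the matrices generated by these $M_t$. Complete the program with a unit row $M_{k+1}$ such that $M_{k+1}X_k\beta=\|X_k\beta\|$.

**Correctness analysis.** The matrix $S_t-M_tX_{t-1}'=\theta S_t(\rho_{t-1}+\theta)^{-1}$ has operator norm at most $\sqrt\theta$, and thus Frobenius norm at most $\sqrt{m\theta}$. The map $S\mapsto\sum_iP_{t,i}SA_{t,i}^{\mathsf T}$ does not increase the Frobenius norm. By induction, $\|X_t-X_t'\|_F\le t\sqrt{m\theta}$. The output therefore satisfies

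$$\mathrm{val}'\ge\sqrt{\beta^{\mathsf T}\rho_k\beta}-k\sqrt{m\theta}\ge\sup\mathrm{val}'-(k+1)\sqrt{m\theta}=\sup\mathrm{val}'-\tau/3 .$$

By Step 2, its true value is within $\tau$ of the supremum. All dimensions and inverse accuracies used above are polynomial in $n$, $k$, $1/\tau$ and $\log(1/\delta)$. □

### Learning from membership queries

*Proof of Theorem 1.1.* Let $B=16^d$ for the class $\mathcal Q_{d,n}$ and $B=1$ for $\mathcal A_{d,n}$. Put

$$\tau=\frac{\varepsilon^2}{32B},\qquad\gamma=\frac{\varepsilon^2}{36B^2},\qquad N=\lceil\gamma^{-1}\log(2/\varepsilon^2)\rceil .$$

Starting from $h_0=0$, we construct functions $h_s$ with values in $[-1,1]$. Each subroutine is run with failure probability $\delta/(2N)$.

**Step 1. Find a direction.** Apply Proposition 4.1 to $g=(f-h_s)/2$, whose labels are computed from those of $f$.

For $\mathcal A_{d,n}$, use case (a) with $k=d$ and let $w_s$ be the resulting form. For $\mathcal Q_{d,n}$, use case (b) with $k=2d$. Pass the result to Lemma 2.5 with error $\tau$, and let $w_s(x)=B\,\overline F(x/2)$.

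The substitution $x\mapsto x/2$ does not increase the $L_2$-norm of a multilinear polynomial. Using Lemma 2.2 in the second case, we obtain in both cases $\|w_s\|_2\le2B$ and

$$\langle f-h_s,w_s\rangle\ge\langle f-h_s,p\rangle-4B\tau\quad\text{for every }p\text{ in the class}. \tag{4.4}$$

**Step 2. Update.** Let $h_{s+1}$ be the truncation of $(1-\gamma)h_s+\gamma w_s$ to $[-1,1]$.

**Output.** After $N$ rounds, output $h_N$.

**Correctness analysis.** Fix $p$ in the class and let $\Delta_s=\|f-h_s\|_2^2-\|f-p\|_2^2$. Note that

$$2\langle f-h_s,p-h_s\rangle=\Delta_s+\|p-h_s\|_2^2\ge\Delta_s.$$

Truncation does not increase the distance to $f$. Hence, by (4.4),

$$\Delta_{s+1}\le\Delta_s-2\gamma\langle f-h_s,w_s-h_s\rangle+9\gamma^2B^2\le(1-\gamma)\Delta_s+\gamma\varepsilon^2/2 .$$

As $\Delta_0\le1$, we get $\Delta_N\le e^{-\gamma N}+\varepsilon^2/2\le\varepsilon^2$. For $\mathcal A_{d,n}$ the truncation never acts, so $h_N\in\mathcal A_{d,n}$ by convexity.

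**Complexity analysis.** Both $N$ and $1/\tau$ are polynomial in $B/\varepsilon$. Each $h_s$ is evaluated by evaluating $w_0,\dots,w_{s-1}$ once. The only other exponential factor is the $2^{O(d)}$ of Lemma 2.5, which is not used for $\mathcal A_{d,n}$. This gives the stated running times. □
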